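\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\inapp}{\noindent{\bf Proof.} In the Appendix.\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Rank tests for distributional effects of a treatment\\
under selection on observables:\\[2pt]
Chernoff--Savage and Hodges--Lehmann theorems, and uniqueness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
\medskip

For two independent samples, the efficiency of the Wilcoxon test relative to the comparison of means is at least $0.864$, and that of the normal scores test is at least $1$. This paper determines what becomes of these guarantees when the comparison is adjusted for covariates. Both fail: for any fixed smooth scores, the worst-case efficiency relative to the efficient test of the Average Treatment Effect (ATE) is zero. They are recovered by deriving the scores from a Sinkhorn scaling of the covariance kernel of the weighted empirical process. The result is a test that uses outcomes only through their ranks and is never less efficient than the ATE test against shifts, however the outcomes depend on the covariates. Up to asymptotic equivalence, it is the only rank test with this property. The same construction gives a version of the Wilcoxon test whose worst-case efficiency is exactly $9\pi^4/1024\approx0.856$.

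\bigskip
\noindent{\bf Keywords}. Potential outcomes, propensity score, rank tests, Pitman efficiency, matrix scaling, stochastic dominance.

\section{Introduction}

The effect of a treatment can be assessed by comparing either the means or the ranks of the outcomes. A rank comparison needs no moments and does not depend on the scale of measurement. For two independent samples, two classical theorems show that these advantages cost almost nothing. Against shifts, the Pitman efficiency of the Wilcoxon test relative to the $t$ test is at least $108/125$ (Hodges and Lehmann \cite{HL}), and that of the normal scores test is at least $1$ (Chernoff and Savage \cite{CS}).

With observational data, both comparisons must be adjusted for confounding. For means, the standard is a test based on an estimator of ATE that attains the bound of Hahn \cite{Hahn}, such as that of \cite{HIR}. For ranks, Conti and De Giovanni \cite{CDG} build a Wilcoxon statistic from weighted empirical distribution functions (d.f.s), whose Gaussian limit is not a Brownian bridge; see also \cite{DH} for the process and \cite{Wu,VTV,Mao} for the statistic. This raises the question studied here. Once covariates are taken into account, is there still a rank test that loses nothing to the comparison of means?

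We show that there is one, that it is asymptotically unique, and that it is neither the weighted Wilcoxon test nor the weighted normal scores test. What has to be carried over from the classical setting is not the score function. It is the share of the variance of the statistic that each quantile contributes. Prescribing these shares determines new scores, which we call \emph{scaled}. The exact worst-case efficiencies are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Two independent & \multicolumn{2}{c}{Selection on observables}\\
 & samples & fixed scores & scaled scores\\
\hline
Wilcoxon & $108/125=0.864$ & $0$ & $9\pi^4/1024\approx0.856$\\
Normal scores & $1$ & $0$ & $1$\\
\hline
\end{tabular}
\end{center}
The scaled scores can be estimated from the ranks. The only smoothness assumption concerns the propensity score. Randomized trials with covariate adjustment are a special case, and fixed scores already fail there.

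The closest earlier result in causal inference is due to Ghosh, Deb, Karmakar and Sen \cite{GDKS}, who obtain the bound $0.864$ for Rosenbaum's estimator in randomized trials. In that approach covariates are handled by ranking regression residuals \cite{Ros}. The adaptive estimators of \cite{ABCIP} gain efficiency by estimating the outcome density. Both devices use the numerical values of the outcomes, and so give up invariance under changes of scale. Chernoff--Savage theorems for time series \cite{Hallin} and multivariate samples \cite{DBS} use Gaussian scores chosen in advance.

Several ingredients come from elsewhere. Matrix scaling goes back to \cite{Sink,MO}, and is used in finance to equalize risk contributions \cite{MRT}. The integral equation below was studied in \cite{Now,KN} for kernels that, unlike ours, do not degenerate at the endpoints. Once that equation is solved, the efficiency inequality has a short proof in the spirit of \cite{GW}. The scaled normal scores can be read as a nonparametric Box--Cox transformation; efficiency gains from the parametric one were studied in \cite{DW}.

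Section \ref{sec:problem} fixes the model and the notion of efficiency. Section \ref{sec:scores} establishes the last two columns of the table. The test is constructed in Section \ref{sec:test}, which contains the main results on its level, power and uniqueness. Section \ref{sec:examples} gives examples. All proofs are collected in the Appendix.

\section{The problem}\label{sec:problem}

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ is the treatment and $Y=Y_{(T)}$ is one of two potential outcomes. Write $I_j=1\{T=j\}$ and $p_j(x)=P(T=j\mid X=x)$. Let $F_j(y)$ and $F_j(y|x)$ be the marginal and conditional d.f.s of $Y_{(j)}$. Fix $s>d$, and let $\PP_B$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item[(i)] $(Y_{(1)},Y_{(0)})$ and $T$ are independent given $X$.
\item[(ii)] $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.
\item[(iii)] $p_0,p_1\ge1/B$, and the H\"older norm of order $s$ of $p_1$ is at most $B$.
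\item[(iv)] $F_j(y|x)$ is continuous in $y$.
\end{itemize}
The outcomes need have no moments, and their dependence on $x$ is arbitrary. Put $\PP=\bigcup_B\PP_B$ and
\[
\Delta=F_0-F_1,\qquad F=(F_0+F_1)/2,\qquad q=F^{-1}.
\]
A law in $\PP$ is \emph{null} if $F_0=F_1$. This allows effects within covariate groups that cancel in the population. A \emph{rank test} is any test, possibly randomized, that depends on the data only through the covariates, the treatments and the ranks of the outcomes.

\subsection{The covariance kernel}

The uncentered efficient influence function of $\Delta(y)$ is $\varphi(y)=\varphi_0(y)-\varphi_1(y)$, where
\begin{equation}\label{eq:phi}
\varphi_j(y)=\frac{I_j}{p_j(X)}\bigl(1\{Y\le y\}-F_j(y|X)\bigr)+F_j(y|X).
\end{equation}
Define
\[
K(u,v)=E\bigl[\varphi(q(u))\,\varphi(q(v))\bigr],\qquad 0<u,v<1,
\]
and set $K=0$ on the boundary of the unit square. At a null law, $K$ is the covariance kernel, on the quantile scale, of the limit process $W_0-W_1$ of \cite{CDG}. It is unchanged by increasing transformations of the outcome. By Lemma \ref{lem:kernel}, $K$ is continuous and nonnegative, and the open set $\UU=\{u:K(u,u)>0\}$ has measure one.

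For nonnegative $\sigma$-finite measures $\mu,\mu'$ on $(0,1)$, write
\[
K\mu(u)=\int K(u,v)\,\mu(dv),\qquad \langle\mu,\mu'\rangle=\int K\mu\,d\mu',\qquad \|\mu\|^2=\langle\mu,\mu\rangle .
\]
A nonnegative function is identified with the measure having that density. The Cauchy--Schwarz inequality holds for $\langle\cdot,\cdot\rangle$: for finite measures because $K$ is positive semidefinite, and in general by monotone convergence.

At a null law put $\sigma=\|dq\|>0$. If the outcomes have second moments, the efficient influence function of ATE is $\int\varphi(y)\,dy=\int\varphi(q(u))\,dq(u)$. Hence $\sigma^2$ is Hahn's bound,
\[
\sigma^2=E\left[\frac{\mathrm{Var}(Y_{(1)}|X)}{p_1(X)}+\frac{\mathrm{Var}(Y_{(0)}|X)}{p_0(X)}+\bigl(E[Y_{(1)}-Y_{(0)}|X]\bigr)^2\right].
\]
A null law is \emph{regular} if $\sigma<\infty$ and $F$ has an almost everywhere continuous density $f$. In that case $f(q(u))\,q'(u)=1$ for almost all $u$.

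\subsection{Local alternatives and efficiency}

Let $P$ be null. A \emph{local alternative at $P$ with drift $\delta$} is a sequence $P_n$ in some $\PP_B$, with the same propensity score as $P$, such that:
\begin{itemize}
\item[A1.] the covariate densities and, for each $y$ and $j$, the functions $F_{j,n}(y|\cdot)$ converge in $L^1(dx)$ to those of $P$;
\item[A2.] $\Delta_n\ge0$, and for almost all $u$ we have $\sqrt n\,\Delta_n(y_n)\to\delta(u)$ whenever $y_n\to q(u)$.
\end{itemize}
Contiguity is not required. At a regular law we write $\delta=\tau\cdot f\circ q$, so that $\tau(u)/\sqrt n$ is the first-order Quantile Treatment Effect. A \emph{local shift of size $t>0$} is the case $\tau\equiv t$. Adding $t/\sqrt n$ to $Y_{(1)}$ gives an example, but only the marginal d.f.s have to be shifted.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Our benchmark is the local power of the one-sided Wald test based on an efficient estimator of ATE:
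\begin{equation}\label{eq:bench}
\Phi(t/\sigma-z_\alpha).
\end{equation}
A weighted rank statistic with score function $J$ and $a=J'$ corresponds to the functional $\int a(u)\Delta(q(u))\,du$. Its asymptotic variance is $\|a\|^2$ and its drift is $\int a\delta$. As usual, its Pitman efficiency at a regular law is defined as the squared ratio of standardized drifts,
\begin{equation}\label{eq:eff}
\eff(a,P)=\frac{\sigma^2}{\|a\|^2}\left(\int_0^1a(u)f(q(u))\,du\right)^2 .
\end{equation}
The Wilcoxon statistic of \cite{CDG} has $a\equiv1$, since $\int\Delta\,dF=\int F_0\,dF_1-1/2$.

\section{Choice of the scores}\label{sec:scores}

\subsection{Fixed scores}

The first result covers both Wilcoxon and normal scores.

\begin{proposition}\label{prop:fixed}
Let $J\in L^2(0,1)$ have a continuous positive derivative. The infimum of $\eff(J',P)$ over regular laws is $0$, even among laws with $p_1\equiv1/2$ and finite outcome variance.
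\end{proposition}
\inapp

\subsection{Scaled scores}

If $\|a\|=1$, then $a\cdot Ka$ is a probability density on $(0,1)$. It describes how the variance of the statistic is shared among the quantiles. For the Brownian bridge kernel $u\wedge v-uv$, this density is $6u(1-u)$ for Wilcoxon scores. For normal scores it is identically $1$, because $\int(u\wedge v-uv)\,d\Phi^{-1}(v)=\Phi'(\Phi^{-1}(u))$.

Call a \emph{profile} any continuous probability density $m$ on $[0,1]$ that is positive on $(0,1)$. We fix the profile and solve for the scores.

\begin{proposition}\label{prop:exist}
For every $P\in\PP$ and every profile $m$, the equation
\begin{equation}\label{eq:scaling}
a(u)\int_0^1K(u,v)\,a(v)\,dv=m(u),\qquad u\in\UU,
\end{equation}
has a positive continuous solution $a=a_{m,P}$ on $\UU$. Any positive solution equals it almost everywhere, and $\|a\|=1$.
\end{proposition}
\inapp

For $m\equiv1$, equation \eqref{eq:scaling} says that $a(u)K(u,v)a(v)$ is doubly stochastic.

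Take continuous functions $c^{(i)}\ge0$, with compact support in $\UU$, increasing to $a$. Dominated convergence gives $\|a-c^{(i)}\|\to0$. Consequently $Kc^{(i)}\to Ka$ uniformly, and
\begin{equation}\label{eq:psi}
\psi=\lim_{i\to\infty}\int_0^1c^{(i)}(u)\,\varphi(q(u))\,du
\end{equation}
exists in $L^2(P)$. At a null law, $\psi$ has mean $0$ and variance $1$.

\begin{theorem}\label{th:eff}
Let $m$ be a profile.
\begin{itemize}
\item[(a)] For every regular $P$ and every measurable $\tau\ge0$,
\[
\int_0^1a_{m,P}\;\tau\;f\circ q\ \ge\ \frac1\sigma\left(\int_0^1\sqrt{m\tau}\right)^2 .
\]
\item[(b)] The exact worst-case efficiency is
\[
\inf_{P\ \mathrm{regular}}\eff(a_{m,P},P)=\left(\int_0^1\sqrt m\right)^4 .
\]
It equals $1$ for $m\equiv1$ and $9\pi^4/1024$ for $m(u)=6u(1-u)$.
\item[(c)] For $m\equiv1$, the efficiency is strictly greater than $1$ unless $dq$ is proportional to $a_{m,P}(u)\,du$ on $\UU$. In that case it equals $1$.
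\end{itemize}
\end{theorem}
\inapp

Part (c) identifies what replaces the normal distribution. When $\UU=(0,1)$, there is exactly one scale of measurement, up to affine maps, on which the comparison of means is as efficient as the rank comparison.

\section{Testing for a treatment effect with scaled scores}\label{sec:test}

\subsection{Estimation of $F_1$, $F_0$ and of the scores}

We use least squares series weights, which are standard; see \cite{Newey,HD}. Fix $\nu\in(d/(2s),1/2)$ and divide $[0,1]^d$ into $N=\lceil n^{\nu/d}\rceil^d$ equal cubes. Let $V_n$ consist of the functions that are polynomials of degree less than $s$ on each cube. Let $z(x)$ be the vector of an $L^2(dx)$-orthonormal basis of $V_n$, each element of which is supported on one cube. Write $\En$ for the sample mean and $\Gn=\sqrt n(\En-E)$. Put $\wh G_j=\En[I_jzz^\top]$ and
\[
\wh w_j(x)=z(x)^\top\wh G_j^{-1}\En z,\qquad
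\wh F_j(y|x)=z(x)^\top\wh G_j^{-1}\En\bigl[I_j\,z\,1\{Y\le y\}\bigr].
\]
The function $\wh w_j$ estimates $1/p_j$. The weighted empirical d.f.s are
\[
\wh F_j(y)=\En\bigl[I_j\,\wh w_j(X)\,1\{Y\le y\}\bigr],\qquad j=0,1.
\]
They have total mass one, since $V_n$ contains the constants. Let $\wh\varphi$ be $\varphi$ with $1/p_j$ and $F_j(y|x)$ replaced by $\wh w_j$ and $\wh F_j(y|x)$.

Choose any $k=k_n\to\infty$ with $\log k/\log n\to0$. For $l=1,\dots,k$, put $u_l=l/(k+1)$ and let $m_l$ be the integral of $m$ over the $l$th \emph{bin} $((l-1)/k,\,l/k]$. This bin contains $u_l$. The statistic is computed in three steps.
\begin{itemize}
\item[1.] Find the $u_l$-quantiles $\wh\xi_l$ of $(\wh F_0+\wh F_1)/2$, and form the matrix
\[
\wh A_{ll'}=\En\bigl[\wh\varphi(\wh\xi_l)\,\wh\varphi(\wh\xi_{l'})\bigr]+k^{-1}1\{l=l'\}.
\]
\item[2.] Find the positive vector $\wh\lambda$ with $\wh\lambda_l(\wh A\wh\lambda)_l=m_l$ for all $l$. It is the minimizer of the strictly convex function $\frac12\lambda^\top\wh A\lambda-\sum_lm_l\log\lambda_l$.
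\item[3.] Set
\[
S_n=\sqrt n\,\sum_{l=1}^k\wh\lambda_l\,\bigl(\wh F_0(\wh\xi_l)-\wh F_1(\wh\xi_l)\bigr).
\]
\end{itemize}
If some $\wh G_j$ is singular or some weight is negative, set $S_n=0$. The test rejects when $S_n>z_\alpha$. Step 2 already standardizes the statistic, so no resampling is needed. The outcomes enter only through the comparisons $Y_i\le Y_{i'}$, so this is a rank test.

\subsection{Level and power}

\begin{theorem}\label{th:main}
Let $m$ be a profile.
\begin{itemize}
\item[(a)] For each $B$, $\ \limsup_n\sup\{P(S_n>z_\alpha):P\in\PP_B,\ F_1\ge F_0\}\le\alpha$.
\item[(b)] At every null law, $S_n=\Gn\psi+o_p(1)$, and so $S_n\overset{d}{\to}N(0,1)$.
\item[(c)] If $P\in\PP$ has $F_1\le F_0$ and $F_1\ne F_0$, then $P(S_n>z_\alpha)\to1$.
\item[(d)] For every local alternative with drift $\delta$ at a null law $P$,
\[
\liminf_nP_n(S_n>z_\alpha)\ge\Phi\left(\int_0^1a_{m,P}\,\delta-z_\alpha\right).
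\]
\end{itemize}
In particular, for $m\equiv1$ and every local shift of size $t$ at every regular law,
\begin{equation}\label{eq:CS}
\liminf_nP_n(S_n>z_\alpha)\ge\Phi(t/\sigma-z_\alpha).
\end{equation}
The inequality is strict outside the equality case of Theorem \ref{th:eff}(c).
\end{theorem}
\inapp

Since $S_n$ does not depend on the scale of measurement, \eqref{eq:CS} holds on all regular scales at once. If the effect is a shift of $\log Y$, or of any other increasing transform, the same test does at least as well as the efficient ATE test run by an analyst who knows that transform.

As in the classical theorem, the guarantee concerns shifts. For a nonconstant quantile effect, Theorems \ref{th:eff}(a) and \ref{th:main}(d) guarantee the standardized drift $(\int\sqrt\tau)^2/\sigma$, which is less than $\int\tau/\sigma$. All these statements are asymptotic, and the test is not distribution-free in finite samples.

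\subsection{Uniqueness}

The next result applies to all rank tests, whether or not they are based on a linear statistic. Its condition $\UU=(0,1)$ says that no quantile of the outcome has an indicator $1\{Y\le q(u)\}$ determined by $X$ alone.

\begin{theorem}\label{th:unique}
Let $P$ be a null law with $\UU=(0,1)$, and let $\chi_n$ be rank tests with $\limsup_nE_P\chi_n\le\alpha$. Consider the regular laws obtained from $P$ by replacing $Y$ with $h(F(Y))$, where $h$ is continuous and strictly increasing on $(0,1)$. Suppose that, against every local shift at each of these laws, the lower limit of the power of $\chi_n$ is at least \eqref{eq:bench}. Then, with $m\equiv1$,
\[
\chi_n-1\{S_n>z_\alpha\}\to0\quad\text{in $P$-probability.}
\]
\end{theorem}
\inapp

\section{Examples and other designs}\label{sec:examples}

\emph{Outcomes independent of the covariates.} At such a null law, $K$ is a multiple of the Brownian bridge kernel. By uniqueness in Proposition \ref{prop:exist}, the profiles $1$ and $6u(1-u)$ return normal and Wilcoxon scores.

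\emph{Normal errors after an unknown transformation.} Let $p_1\equiv1/2$ and $g(Y_{(j)})=\eta(X)+e_j$, where $g$ is increasing and $e_j$ is standard normal and independent of $X$. On the scale $g$,
\[
\int E[\varphi(y)\varphi(y')]\,dy'=4\,E\,\Phi'(y-\eta(X))=4f(y).
\]
Hence $a=q'/2$ solves \eqref{eq:scaling} for $m\equiv1$. The scaled scores recover $g$ and have efficiency $1$ on that scale, whatever $\eta$ is. In contrast, suppose that $\eta(X)$ takes finitely many values, with probabilities $r_i$. As these values move apart, the efficiency of the weighted Wilcoxon test tends to $(3/\pi)(\sum r_i^2)^2/\sum r_i^3$. This is below $0.1$ if $r_1=0.1$ and the other $r_i$ are small enough.

\emph{Other sampling designs.} The inequality behind Theorem \ref{th:eff} does not depend on the form of our kernel. We record a version for the limiting Gaussian problem. Its hypothesis says that the design inflates variances by at most a constant factor, as happens with clusters of bounded size. Turning it into a test requires an analogue of Lemma \ref{lem:expansion} for the design in question.

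\begin{proposition}\label{prop:other}
Let $K$ be any covariance kernel on $(0,1)$, possibly taking negative values, with $\iint K\,dh\,dh\le C\int h^2$ for all step functions $h$. Let $q\in L^2(0,1)$ be the quantile function of a law with an almost everywhere continuous density $f$. Let $\sigma^2>0$ be the value at $q$ of the continuous extension of this quadratic form. If $\lambda$ is obtained by Step 2 from the matrix $(K(u_l,u_{l'}))+I/k$, then
\[
\sum_{l,l'}\lambda_l\lambda_{l'}K(u_l,u_{l'})\le1,\qquad
\liminf_{k\to\infty}\sum_l\lambda_lf(q(u_l))\ge\frac1\sigma\left(\int_0^1\sqrt m\right)^2 .
\]
\end{proposition}
\inapp

\section*{Appendix: lemmas and proofs}

Below, $C$ denotes a finite constant depending only on $B,s,d,\nu$, and $\preceq$ is the positive semidefinite order.

\begin{lemma}\label{lem:kernel}
Let $P\in\PP_B$ and $H(y|x)=p_0(x)F_1(y|x)+p_1(x)F_0(y|x)$. For $y\le y'$,
\begin{align}
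E[\varphi(y)\varphi(y')]&=E\left[\frac{H(y|X)\,(1-H(y'|X))}{p_0(X)p_1(X)}\right],\label{eq:mixture}\\
E\bigl(\varphi(y')-\varphi(y)\bigr)^2&\le C\,(F(y')-F(y)).\label{eq:incr}
\end{align}
The kernel $K$ is continuous and nonnegative, and $\UU$ has measure one.
\end{lemma}

\begin{proof}
Put $v_j=F_j(y|X)$ and $v_j'=1-F_j(y'|X)$. Then
\[
E[\varphi(y)\varphi(y')|X]=\frac{v_1v_1'}{p_1}+\frac{v_0v_0'}{p_0}+(v_0-v_1)(v_1'-v_0')
=\frac{(p_0v_1+p_1v_0)(p_0v_1'+p_1v_0')}{p_0p_1},
\]
which gives \eqref{eq:mixture}. The increment in \eqref{eq:incr} is bounded in absolute value by $C$ times $1\{y<Y\le y'\}+\sum_j(F_j(y'|X)-F_j(y|X))$. This gives \eqref{eq:incr}, and with it the continuity of $K$.

Let $Z=\{y:E\varphi(y)^2=0\}$. For almost every $x$, \eqref{eq:mixture} shows that $H(\cdot|x)\in\{0,1\}$ on a countable dense subset of $Z$, and hence on all of $Z$. A continuous d.f.\ gives no mass to the set where it equals $0$ or $1$. So $Z$ is null for $H(\cdot|x)$, hence for both $F_j(\cdot|x)$, and hence for $F$. Thus $q(u)\notin Z$ for almost all $u$.
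\end{proof}

\begin{lemma}\label{lem:matrix}
Let $A\succeq I/k$ be a symmetric $k\times k$ matrix. There is a unique positive vector $\lambda$, called the scaling vector of $A$, with $\lambda_l(A\lambda)_l=m_l$ for all $l$. It satisfies
\[
\lambda^\top A\lambda=1,\qquad |\lambda|^2\le k,\qquad \lambda_l\ge m_l/\sqrt{A_{ll}}.
\]
If $\wh\lambda$ is the scaling vector of $\wh A\succeq I/k$, then $|\wh\lambda-\lambda|\le k^{3/2}\|\wh A-A\|_{\rm op}$.
\end{lemma}

\begin{proof}
The solutions are the critical points of $\frac12\lambda^\top A\lambda-\sum m_l\log\lambda_l$. This function is strictly convex, and tends to $+\infty$ at infinity and at the boundary of the orthant. So there is exactly one solution. Summing the equations gives $\lambda^\top A\lambda=1$. It follows that $|\lambda|^2\le k$ and, by Cauchy--Schwarz, that $(A\lambda)_l\le\sqrt{A_{ll}}$.

For $v=\wh\lambda-\lambda$ we have $v^\top(\wh A\wh\lambda-A\lambda)=\sum m_lv_l(1/\wh\lambda_l-1/\lambda_l)\le0$. Therefore
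\[
|v|^2/k\le v^\top Av\le-v^\top(\wh A-A)\wh\lambda\le|v|\,\|\wh A-A\|_{\rm op}\sqrt k .\qedhere
\]
\end{proof}

Let $\wt F_j(y|\cdot)$ be the projection of $F_j(y|\cdot)$ on $V_n$ in $L^2(p_j\,dP_X)$. Define $\wt\varphi_j$, $\wt\varphi$ and $\wt K$ by putting $\wt F_j(y|x)$ in place of $F_j(y|x)$ in \eqref{eq:phi}. Then $E\wt\varphi_j(y)=F_j(y)$.

The difference $\wt\varphi(y)-\varphi(y)$ is a function of $(X,T)$ with conditional mean zero given $X$. On the other hand, $E[\varphi(y')|X,T]$ depends on $X$ only. Hence $\wt\varphi(y)-\varphi(y)$ is orthogonal to $\varphi(y')$, and
\begin{equation}\label{eq:order}
\wt K(u,v)-K(u,v)=E\bigl[(\wt\varphi-\varphi)(q(u))\,(\wt\varphi-\varphi)(q(v))\bigr].
\end{equation}
In particular, $\wt K-K$ is positive semidefinite.

\begin{lemma}\label{lem:expansion}
There is $\kappa>0$ such that, for all large $n$ and all $P\in\PP_B$, the following holds with probability at least $1-C/n$. The matrices $\wh G_j$ are invertible, the weights are positive, and, with $\wh\Delta=\wh F_0-\wh F_1$, the quantities
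\[
F(\wh\xi_l)-u_l,\qquad
\sqrt n(\wh\Delta-\Delta)(\wh\xi_l)-\Gn\wt\varphi(q(u_l)),\qquad
\En[\wh\varphi(\wh\xi_l)\wh\varphi(\wh\xi_{l'})]-\wt K(u_l,u_{l'})
\]
are at most $Cn^{-\kappa}$ in absolute value for all $l,l'$. Moreover, $|\wt\varphi|\le C$ always.
\end{lemma}

\begin{proof}
The matrix $G_j=E\wh G_j$ is block diagonal, with blocks of fixed size and eigenvalues in $[B^{-2},B]$. Each coordinate of $z$ satisfies $|z_r|\le C\sqrt N$ and $E|z_r|\le C/\sqrt N$. Since $\wt F_j(y|x)=z(x)^\top G_j^{-1}E[I_jz1\{Y\le y\}]$, we obtain
\begin{equation}\label{eq:proj}
|\wt F_j(y|x)|\le C,\qquad|\wt F_j(y|x)-\wt F_j(y'|x)|\le CN|F(y)-F(y')|.
\end{equation}
So $\wt\varphi$ is bounded. It also satisfies \eqref{eq:incr}, because projections are contractions.

By Taylor's theorem, there is $w_j\in V_n$ with $\sup|w_j-1/p_j|\le CN^{-s/d}=o(n^{-1/2})$. Put $\varepsilon_j(y)=I_j(1\{Y\le y\}-\wt F_j(y|X))$, so that $E[z\varepsilon_j(y)]=0$. Put also $\rho=(N\log n/n)^{1/2}$.

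Consider the grid formed by $\pm\infty$ and the points $q(i/n)$, $0<i<n$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-C/n$, for $j=0,1$ and all grid points $y,y'$.
\begin{itemize}
\item[E1.] $\|\wh G_j-G_j\|_{\rm op}\le C\rho$, and each gap of the grid contains at most $C\log n$ outcomes.
\item[E2.] The coordinates of $\En[z(1-I_jw_j)]$ and $\En[z\varepsilon_j(y)]$, and the numbers $(\En-E)\wt\varphi_j(y)$ and $(\En-E)[\wt\varphi(y)\wt\varphi(y')]$, are at most $C(\log n/n)^{1/2}$ in absolute value.
\item[E3.] $|\Gn(\wt\varphi(y)-\wt\varphi(y'))|\le C(|F(y)-F(y')|\log n)^{1/2}+CN/\sqrt n$.
\end{itemize}
Moving $y$ to an adjacent grid point changes at most $C\log n$ of the indicators. By \eqref{eq:proj}, it changes $\wt F_j(y|x)$ by at most $CN/n$. Since $N=o(\sqrt n)$, and $\En[I_j|z_r|]\le C$ by E1, the bounds E2 and E3 extend to all real $y,y'$.

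On this event, the identities
\[
\wh w_j-w_j=z^\top\wh G_j^{-1}\En[z(1-I_jw_j)],\qquad
\wh F_j(y|\cdot)-\wt F_j(y|\cdot)=z^\top\wh G_j^{-1}\En[z\varepsilon_j(y)]
\]
and the block structure show that both differences are uniformly at most $C\rho$. So the weights are positive, and $|\wh\varphi-\wt\varphi|\le C\rho$. Next, $\En[I_j\wh w_jv]=\En v$ for every $v\in V_n$. Taking $v=\wt F_j(y|\cdot)$ gives
\[
\wh F_j(y)-\En\wt\varphi_j(y)=\En[z(1-I_jw_j)]^\top\wh G_j^{-1}\En[z\varepsilon_j(y)]+\En[(w_j-1/p_j)\varepsilon_j(y)].
\]
The right side is at most $C(\rho^2+N^{-s/d})$ in absolute value. By the choice of $\nu$, this is at most $Cn^{-1/2-\kappa}$ for some $\kappa>0$.

In particular, $\sup|\wh F_j-F_j|\le C(\log n/n)^{1/2}$. Since $F$ is continuous, $|F(\wh\xi_l)-u_l|$ obeys the same bound. After decreasing $\kappa$, the bound on the second quantity follows from E3. The bound on the third follows from E2 and from \eqref{eq:incr} for $\wt\varphi$.
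\end{proof}

For a sequence $P_n\in\PP_B$, attach the subscript $n$ to population quantities computed under $P_n$; expectations and $\wt\varphi$ also refer to $P_n$. Put
\[
M_n=(K_n(u_l,u_{l'})),\qquad A_n=(\wt K_n(u_l,u_{l'}))+I/k .
\]
Then $M_n$ has nonnegative entries, and $0\preceq M_n\preceq A_n$ by \eqref{eq:order}. Let $\lambda$ be the scaling vector of $A_n$, and let $a_n$ be the step function equal to $k\lambda_l$ on the $l$th bin. Set $\psi_n=\sum_l\lambda_l\wt\varphi(q_n(u_l))$.

The kernels $\wt K_n$ may approach $K$ arbitrarily slowly, so the perturbation bound of Lemma \ref{lem:matrix} does not compare $a_n$ with $a$. The next lemma uses the order relation $M_n\preceq A_n$ instead.

\begin{lemma}\label{lem:conv}
Let $P_n$ be a local alternative at a null law $P$, and let $a=a_{m,P}$. Then $a_n\to a$ in measure and $\mathrm{Var}(\psi_n)\to1$. If $P_n\equiv P$, then $\psi_n\to\psi$ in $L^2(P)$.
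\end{lemma}

\begin{proof}
\emph{1. Convergence of the kernels.} By monotonicity in $y$ and continuity of the limit, the convergence in A1 is uniform in $y$. Hence $F_n\to F$ and $\Delta_n\to0$ uniformly. By \eqref{eq:mixture} and \eqref{eq:incr}, $K_n\to K$ uniformly. The family $\{F_j(y|\cdot):y\in\mathbb R\}$ is relatively compact in $L^2(dx)$, so its distance from $V_n$ tends to zero uniformly in $y$. The same is then true of $F_{j,n}(y|\cdot)$. By \eqref{eq:order}, $\wt K_n\to K$ uniformly.

\emph{2. A comparison vector.} Let $c=c^{(i)}$ be as in \eqref{eq:psi}. Put $\gamma_l=c(u_l)/k$ and $\zeta_n=\sum_l\gamma_l\wt\varphi(q_n(u_l))$. Let $\bar c$ and $\beta\ge0$ be the step functions with values $c(u_l)$ and $(M_n\gamma)_l$ on the $l$th bin. For fixed $i$, Step 1 and convergence of Riemann sums show that
\[
\gamma^\top A_n\gamma-\|c\|^2,\quad E\zeta_n^2-\|c\|^2,\quad E\zeta_n,\quad\sup|\bar c-c|,\quad\sup|\beta-Kc|
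\]
all tend to zero. If $P_n\equiv P$, so does the $L^2(P)$ norm of $\zeta_n-\int c(u)\varphi(q(u))\,du$. Let $i=i_n\to\infty$ so slowly that these limits persist. Then $\gamma^\top A_n\gamma\to1$ and $\mathrm{Var}(\zeta_n)\to1$. Also $\bar c\to a$ and $\beta\to Ka=m/a$ almost everywhere. If $P_n\equiv P$, then $\zeta_n\to\psi$ in $L^2(P)$.

\emph{3. Comparison.} Put $U=m\bar c/a_n$ and $V=a_n\beta$. The scaling equations, Cauchy--Schwarz and $M_n\preceq A_n$ give
\[
\int U=\sum_l\frac{m_l\gamma_l}{\lambda_l}=\gamma^\top A_n\lambda\le1+o(1),\qquad
\int V=\lambda^\top M_n\gamma\le1+o(1).
\]
The product $UV=m\bar c\beta$ tends to $m^2$ almost everywhere. By Fatou's lemma,
\[
\limsup\int(\sqrt U-\sqrt V)^2\le2-2\liminf\int\sqrt{UV}\le0 .
\]
Together with $UV\to m^2$, this gives $U\to m$ in measure. Hence $a_n\to a$ in measure.

Fatou's lemma now gives $\gamma^\top A_n\lambda=\int U\to1$. Therefore
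\[
E(\psi_n-\zeta_n)^2\le(\lambda-\gamma)^\top A_n(\lambda-\gamma)\to0,
\]
and the remaining claims follow from Step 2.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:fixed}]
Fix $\epsilon\in(0,1/2)$. Partition $(0,1)$ into $(0,\epsilon)$, $(1-\epsilon,1)$ and finitely many equal intervals in between. Let $X$ be uniform and $p_1\equiv1/2$. Given $X$, let $U_0,U_1$ be uniform on the interval that contains the first coordinate of $X$. Put $Y_{(j)}=q(U_j)$, where $q$ is continuous, $q'=J'$ on the two outer intervals, and $q'=J'/\epsilon$ in between. This law is regular and has finite variance.

By \eqref{eq:mixture}, $\|dh\|^2=4E\,\mathrm{Var}(h(U_0)|X)$ for increasing $h\in L^2$. The outer intervals contribute the same positive amount for $h=q$ and $h=J$. The contribution of the inner intervals tends to zero in both cases as they are refined. Hence $\sigma^2/\|J'\|^2\to1$. Meanwhile $\int J'\,f\circ q=\int J'/q'\le3\epsilon$. So the infimum of \eqref{eq:eff} is at most $9\epsilon^2$, and $\epsilon$ is arbitrary.
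\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:exist}]
\emph{Existence.} Let $\lambda$ be the scaling vector of $A=(K(u_l,u_{l'}))+I/k$, and put $b_k(u)=\sum_lK(u,u_l)\lambda_l$. By Cauchy--Schwarz and \eqref{eq:incr}, we have $0\le b_k\le C$ and $|b_k(u)-b_k(v)|^2\le C|u-v|$. So $b_k\to b$ uniformly along a subsequence. Since $\lambda_l\ge m_l/C$, we have $b\ge Km/C>0$ on $\UU$.

The scaling equations read
\[
k\lambda_l=\frac{km_l}{b_k(u_l)+\lambda_l/k},\qquad\text{where }\lambda_l/k\le k^{-1/2}.
\]
Thus the step functions with values $k\lambda_l$ converge to $a=m/b$, uniformly on compact subsets of $\UU$. Fatou's lemma gives $Ka\le b$, that is, $a\,Ka\le m$ on $\UU$.

It remains to exclude a loss of mass. Let $D\subset\UU$ be a finite union of compact intervals. The numbers $\lambda_lA_{ll'}\lambda_{l'}$ are nonnegative, with row and column sums $m_l$. So those with $u_l,u_{l'}\in D$ add up to at least $1-2\sum_{u_l\notin D}m_l$. In the limit, $\|a1_D\|^2\ge1-2\int_{D^c}m$. Letting $D\uparrow\UU$ gives $\int a\,Ka\ge1$. Hence $\|a\|=1$ and $Ka=b$ almost everywhere. Finally,
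\[
0\le Ka(u)-K(a1_D)(u)\le K(u,u)^{1/2}\,\|a1_{D^c}\|\to0
\]
uniformly in $u$. So $Ka$ is continuous and equals $b$ everywhere.

\emph{Uniqueness.} If $a^*$ is another solution, then $\|a^*\|=1$ and
\[
\int m\left(\frac a{a^*}+\frac{a^*}a\right)=2\langle a,a^*\rangle\le2 .
\]
This forces $a^*=a$ almost everywhere.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:eff}]
Write $a=a_{m,P}$. Since $\|a\|=1$ and $Ka=m/a$ on $\UU$,
\begin{equation}\label{eq:first}
\sigma\ge\langle a,dq\rangle=\int Ka\,dq\ge\int\frac{mq'}a .
\end{equation}
The ordinary Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\int\frac{a\tau}{q'}\cdot\int\frac{mq'}a\ge\left(\int\sqrt{m\tau}\right)^2 .
\end{equation}
This proves (a). Taking $\tau\equiv1$ gives the lower bound in (b).

For (c), suppose that the efficiency is $1$. Then equality holds throughout \eqref{eq:first} and \eqref{eq:second}, with $m=\tau=1$. Equality in \eqref{eq:second} makes $q'$ proportional to $a$. Equality in \eqref{eq:first} shows that the singular part of $dq$ gives no mass to $\UU$. Conversely, let $dq=\theta a\,du$ on $\UU$. Since $K(u,v)=0$ when $u\notin\UU$, we get $\sigma=\theta$ and $\int a/q'=1/\theta$. So the efficiency is $1$.

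It remains to show that the bound in (b) is sharp. Let $X$ be uniform, with first coordinate $X^1$, and put $D=(0,\epsilon)\cup(1-\epsilon,1)$. Given $X$, let $U_0,U_1$ be uniform on $D$ if $X^1\in D$, and uniform on $[\epsilon,1-\epsilon]$ otherwise. Choose a smooth propensity score with values in $(0,1/2]$, equal to $1/2$ when $X^1\in[\epsilon,1-\epsilon]$, and such that
\[
\omega=E\left[\frac{1\{X^1\in D\}}{4p_0(X)p_1(X)}\right]\ge\frac1\epsilon .
\]
The outcomes will be $Y_{(j)}=q(U_j)$. The kernel $K$ and the function $a$ do not depend on $q$.

By \eqref{eq:mixture}, $\UU=(0,1)$ and $\omega\le K\le\omega+1$ on $[\epsilon,1-\epsilon]^2$. Since $Ka(u)\le K(u,u)^{1/2}$, we have $a\ge m/\sqrt{\omega+1}$ on $[\epsilon,1-\epsilon]$. Hence the probability density $\Pi(u,v)=a(u)K(u,v)a(v)$ is at least $m(u)m(v)/(1+\epsilon)$ on that square. It follows that $\Pi\to m\otimes m$ in $L^1$ as $\epsilon\to0$.

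Now fix $R>0$, put $r=\min(m^{-1/2},R)$, and choose $q$ with $q'=ar$. The resulting law is regular, since $\sigma\le R$. As $\epsilon\to0$,
\[
\eff(a,P)=\left(\int\frac1r\right)^2\iint\Pi(u,v)\,r(u)r(v)\,du\,dv\ \longrightarrow\ \left(\int\frac1r\right)^2\left(\int mr\right)^2 .
\]
As $R\to\infty$, the right side tends to $(\int\sqrt m)^4$. Lastly, $\int_0^1\sqrt{6u(1-u)}\,du=\sqrt6\,\pi/8$, whose fourth power is $9\pi^4/1024$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
Take any sequence $P_n\in\PP_B$. By Lemmas \ref{lem:matrix} and \ref{lem:expansion}, with probability tending to one,
\[
|\wh\lambda-\lambda|\le Ck^{5/2}n^{-\kappa}\le n^{-\kappa/2}.
\]
Each $\Gn\wt\varphi(q_n(u_l))$ has bounded variance, $\sum_l\wh\lambda_l\le k$, and $k=n^{o(1)}$. Lemma \ref{lem:expansion} therefore gives
\begin{equation}\label{eq:dec}
S_n=\Gn\psi_n+D_n+o_p(1),\qquad D_n=\sqrt n\sum_l\wh\lambda_l\,\Delta_n(\wh\xi_l).
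\end{equation}
Here $|\psi_n|\le Ck=o(\sqrt n)$ and $E\psi_n^2\le1$. By Lindeberg's theorem, $\Gn\psi_n\overset{d}{\to}N(0,v)$ along any subsequence on which $\mathrm{Var}(\psi_n)\to v$, and necessarily $v\le1$.

(a) If $\Delta_n\le0$, then $D_n\le0$. Since $z_\alpha>0$, the upper limit of the rejection probability is at most $\alpha$. The sequence $P_n$ was arbitrary, so the bound is uniform.

(b) The constant sequence $P_n\equiv P$ is a local alternative with $\delta=0$, and $D_n=0$. Apply Lemma \ref{lem:conv}.

(c) With probability tending to one, $\wh\lambda_l\ge m_l/C$ for all $l$. Moreover, $|\Delta(y)-\Delta(y')|\le2|F(y)-F(y')|$. Hence $D_n/\sqrt n\ge C^{-1}\int m\,\Delta\circ q-o_p(1)$, and the integral is positive.

(d) By Lemma \ref{lem:conv}, $\Gn\psi_n\overset{d}{\to}N(0,1)$. Let $\delta_n\ge0$ be the step function whose value on the $l$th bin is
\[
\inf\bigl\{\sqrt n\,\Delta_n(y):|F_n(y)-u_l|\le1/k\bigr\}.
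\]
If $q$ is continuous at $u$ and $F_n(y_n)\to u$, then $y_n\to q(u)$. So A2 gives $\delta_n\to\delta$ almost everywhere. With probability tending to one,
\[
D_n\ge\int_0^1\bigl(a_n-kn^{-\kappa/2}\bigr)_+\,\delta_n .
\]
The right side is not random. By Lemma \ref{lem:conv} and Fatou's lemma, its lower limit is at least $\int a_{m,P}\,\delta$. Now (d) follows from \eqref{eq:dec}. The last assertion of the theorem follows from (d) and Theorem \ref{th:eff}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:unique}]
We find a scale on which the benchmark \eqref{eq:bench} is the power of the Neyman--Pearson test against a local shift.

Let $a$ solve \eqref{eq:scaling} with $m\equiv1$. Put $h(u)=\int_{1/2}^ua$, which is finite because $\UU=(0,1)$. Let $P^*$ be the law obtained by replacing $Y$ with $h(F(Y))$. The ranks are almost surely unchanged, so it suffices to prove the conclusion under $P^*$. From now on, all quantities refer to $P^*$. Its kernel is $K$, its quantile function is $q=h$, and
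\[
\sigma=\|a\|=1,\qquad f\circ q=1/a=Ka .
\]
In particular, $P^*$ is regular.

Let $c_n=c^{(i_n)}$, where $i_n\to\infty$ so slowly that $g_n=\int c_n(u)\varphi(q(u))\,du$ satisfies $\sup|g_n|=o(\sqrt n)$. Then $Eg_n=0$ and $g_n\to\psi$ in $L^2$. For large $n$, define a law of $(X,T,Y)$ by
\[
dP_n=(1+g_n/\sqrt n)\,dP^* .
\]
Realize it with potential outcomes that are independent of $T$ given $X$. Since $E[g_n|X,T]$ depends on $X$ only, the propensity score is unchanged. The laws $P_n$ lie in one $\PP_B$ and satisfy A1.

The d.f.\ $F_{j,n}(y)$ is the $P_n$-expectation of $I_j1\{Y\le y\}/p_j(X)$. This variable differs from $\varphi_j(y)$ by $(I_j/p_j(X)-1)F_j(y|X)$, which is orthogonal to $g_n$. Hence
\[
\sqrt n\,\Delta_n(y)=E[g_n\varphi(y)]=(Kc_n)(F(y))\ge0 .
\]
The right side converges uniformly to the continuous function $(Ka)(F(y))$. So $P_n$ is a local shift of size $1$, and the lower limit of the power of $\chi_n$ against it is at least $\Phi(1-z_\alpha)$.

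A Taylor expansion shows that the likelihood ratio $L_n$ of the sample satisfies, under $P^*$,
\[
\log L_n=\Gn\psi-\tfrac12+o_p(1)=S_n-\tfrac12+o_p(1).
\]
The second equality is Theorem \ref{th:main}(b). Put $\ell=\exp(z_\alpha-1/2)$ and $\chi_n^\circ=1\{L_n>\ell\}$. The level of $\chi_n^\circ$ tends to $\alpha$. By Le Cam's third lemma, its power tends to $\Phi(1-z_\alpha)$. Therefore
\[
E_{P^*}\bigl[|\chi_n^\circ-\chi_n|\,|L_n-\ell|\bigr]=E_{P_n}[\chi_n^\circ-\chi_n]-\ell\,E_{P^*}[\chi_n^\circ-\chi_n]\le o(1).
\]
The limit law of $L_n$ has no atom at $\ell$. Hence both $\chi_n-\chi_n^\circ$ and $\chi_n^\circ-1\{S_n>z_\alpha\}$ tend to zero in probability.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:other}]
Let $A=(K(u_l,u_{l'}))+I/k$. The first claim follows from $\lambda^\top A\lambda=1$.

Put $\gamma_l=q(l/k)-q((l-1)/k)$ for $1<l<k$, and $\gamma_1=\gamma_k=0$. Consider the step function that starts at $q(1/k)$ and jumps by $\gamma_l$ at $u_l$. It tends to $q$ almost everywhere, and is dominated by $|q(u/2)|+|q((1+u)/2)|$. So it converges in $L^2$. Also $|\gamma|^2/k\le(q(1-1/k)-q(1/k))^2/k\to0$, because $q$ is monotone and square integrable. Hence $\gamma^\top A\gamma\to\sigma^2$.

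Two applications of Cauchy--Schwarz give
\[
(\gamma^\top A\gamma)^{1/2}\sum_l\lambda_lf(q(u_l))\ \ge\ \sum_l\frac{m_l\gamma_l}{\lambda_l}\,\sum_l\lambda_lf(q(u_l))\ \ge\ \left(\frac1k\sum_l\sqrt{km_l\cdot k\gamma_l\cdot f(q(u_l))}\right)^2 .
\]
On the bin containing $u$, the expression under the root tends to $m(u)q'(u)f(q(u))=m(u)$, for almost all $u$. Fatou's lemma completes the proof.
\end{proof}

\end{document}
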